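# OPTIMAL LOCATION POSTERIORS FOR MULTIPLE CHANGE POINTS VIA AN ANCHORED TIME-VARYING HIDDEN MARKOV MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian change point methods report a distribution over locations, and variational inference makes this distribution cheap to compute. Its accuracy is less well understood. The time-varying hidden Markov model (**TV-HMM**) has a location consistency theorem, but the analysis covers one pass of the algorithm, a fixed number of Gaussian regimes and a nonstandard sampling scheme. We choose new transition matrices for this model and prove a finite-sample theorem that holds at every iteration. It covers regular exponential families, an unknown and growing number of changes, and vanishing jumps. The variational distribution selects the right number of changes and has exponential tails around each one. Its expected squared Hellinger distance from the posterior of an oracle who knows all regime parameters is at most $C\sum_k(\Delta_k\kappa_k^2)^{-1}$, where $\Delta_k$ is the spacing and $\kappa_k$ the jump at change $k$. A matching minimax lower bound holds for all procedures. For $K$ evenly spaced jumps of fixed size among $N$ observations, the joint oracle posterior can therefore be recovered if and only if $K=o(\sqrt N)$. Each iteration costs $O(N\log N)$ operations.

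## 1 INTRODUCTION

Offline change point detection (CPD) divides a recorded sequence into homogeneous regimes. A jump of bounded size cannot be located exactly, because moving it by one step alters the law of a single observation. A complete answer should therefore be a distribution over locations. The natural benchmark is the posterior one would compute if everything except the location were known.

Point estimation is well understood. Wang et al. (2020) identify the signal strength needed to locate changes in a mean, and Verzelen et al. (2023) obtain optimal detection and localization rates. Cho & Kirch (2022) justify bootstrap intervals, jointly for a fixed number of changes. Bayesian computation builds on product partitions (Barry & Hartigan, 1993), hidden Markov models (Chib, 1998) and exact recursions (Fearnhead, 2006). Limits of exact posteriors in fixed change point models are studied by Ghosal et al. (1999), Lian (2010) and Grønneberg et al. (2026). Kim et al. (2024) obtain consistent estimators from Bayesian tests. For variational methods, Zhang & Gao (2020) bound the error of the global optimizer in estimating a piecewise constant signal. Cappello & Madrid Padilla (2025) and Berlind et al. (2025) fit several changes variationally. Their localization theorems concern a single change, with error of order $\log N/\kappa^2$ in the latter paper.

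Our starting point is *Change Point Detection via Variational Time-Varying Hidden Markov Model*, called the source paper below. It fits more change points than necessary. Its Theorem 1 asserts that the variational marginal of each, redundant or not, concentrates on a true location. The proof treats the first pass, with fixed uniform transition rows and a fixed Gaussian model. It also assigns $O(N^{(n-m)/T})$ observations to a time interval $[m,n]\subset[0,T]$. These counts are not additive: each half of a record of size $N$ would contain $O(\sqrt N)$ observations. Under ordinary sampling the asserted concentration fails (Proposition 1). None of the works above quantifies how well a computed variational distribution approximates the joint oracle posterior of many changes.

We make three contributions.

1) We introduce anchored transition matrices, under which redundant change points merge with true ones. With a multiscale initialization, neither the number of changes nor their spacing needs to be known.

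2) We prove selection consistency, exponential localization and a Hellinger approximation to the oracle posterior, simultaneously for all iterations. The localization and Hellinger rates have no logarithmic factor.

3) We prove that the Hellinger rate is minimax optimal, for one change and for any set of changes. To our knowledge, this rate was not previously known for any procedure.

## 2 ANCHORED TIME-VARYING HIDDEN MARKOV MODEL

Let $p_\theta(y)=\exp\{\langle\theta,T(y)\rangle-\psi(\theta)\}$ be a minimal exponential family with open natural parameter space $\Theta\subset\mathbb R^p$. Write $\mu=\nabla\psi$ and $\mathcal M=\mu(\Theta)$. The normal mean-variance shift model of the source paper is the case $T(y)=(y,yy^\top)$.

We observe independent $y_1,\dots,y_N$, $N\ge2$, with change points $0=\tau_0<\tau_1<\dots<\tau_{K+1}=N$. On the regime $I_k=(\tau_{k-1},\tau_k]$, of length $n_k$, the density is $p_{\vartheta_k}$. For $1\le k\le K$ put
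$$\kappa_k=|\vartheta_{k+1}-\vartheta_k|,\qquad \Delta_k=\min(n_k,n_{k+1}),\qquad \mathcal E_k=\Delta_k\kappa_k^2 .$$
The **oracle posterior** of $\tau_k$, given all other parameters and a flat prior, is
$$P_k(t)\propto\prod_{\tau_{k-1}<n\le t}p_{\vartheta_k}(y_n)\prod_{t<n\le\tau_{k+1}}p_{\vartheta_{k+1}}(y_n),\qquad \tau_{k-1}<t<\tau_{k+1}.$$
We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which dominates total variation.

### 2.1 Anchored Location Transition

The model has $M$ *slots* and ordered locations $0=t_0\le t_1\le\dots\le t_M=N$. Slot $i$ has a parameter $\theta_i$ and generates the segment $(t_{i-1},t_i]$, which may be empty. It is initialized on an integer block $B_i=(a_i,a_i+h_i]\subset(0,N]$. The blocks have distinct midpoints and are numbered in the order of these midpoints, so $M\le2N$.

Fix a penalty $\lambda>0$ and a reach $R\ge1$. Let $\varphi(x)=\operatorname{dist}(x,[0,R])^2$ when this distance is at most $1/4$, and $\varphi(x)=\infty$ otherwise. Define the barriers
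$$\phi_i^-(s)=\lambda\varphi\Big(\frac{a_i-s}{h_i}\Big),\qquad \phi_i^+(t)=\lambda\varphi\Big(\frac{t-a_i-h_i}{h_i}\Big).$$
The location prior is proportional to $\prod_iw_i(t_{i-1},t_i)$, where
$$w_i(s,s)=1,\qquad w_i(s,t)=\exp\{-\lambda-\phi_i^-(s)-\phi_i^+(t)\}\quad(s<t).$$
This is a TV-HMM. Set $\zeta_M(t)=\mathbf 1\{t=N\}$ and $\zeta_{i-1}(s)=\sum_{t\ge s}w_i(s,t)\zeta_i(t)$. The upper triangular transition matrices are then $\pi_{i,s,t}=w_i(s,t)\zeta_i(t)/\zeta_{i-1}(s)$ on the reachable rows.

Slot $i$ is *admissible* for $I=(s,t]$ if $\phi_i^-(s)+\phi_i^+(t)$ is finite. It *fits* $I$ if this sum is zero, in which case $B_i\subset I$. An admissible slot has its midpoint strictly between $s$ and $t$, and
$$|I|/(4R)\le h_i\le2|I|.\tag{1}$$
Hence configurations of positive weight correspond exactly to partitions of $(0,N]$ into segments labelled by admissible slots. The labels are automatically increasing.

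The $\theta_i$ have independent conjugate priors $\mathrm{DY}(\nu_0,m_0)$ with $\nu_0>0$ and $m_0\in\mathcal M$. Here $\mathrm{DY}(\nu,m)$ has density proportional to $\exp\{\nu(\langle\theta,m\rangle-\psi(\theta))\}$ (Diaconis & Ylvisaker, 1979). In the Gaussian case it is normal-Wishart.

### 2.2 Inference via Variational Updates

We use the mean-field updates in Equation 2 of the source paper. The transition matrices stay fixed, as in the proof of its Theorem 1, and all observations are used.

---
**Algorithm 1.** Set $\gamma_{in}=\mathbf 1\{n\in B_i\}$. For $r=1,2,\dots$:

1. Set $Q(\theta_i)=\mathrm{DY}(\nu_i,m_i)$, where $\nu_i=\nu_0+\sum_n\gamma_{in}$ and $\nu_im_i=\nu_0m_0+\sum_n\gamma_{in}T(y_n)$.
2. With $g_i(y)=\mathrm E_{Q(\theta_i)}\log p_{\theta_i}(y)$, set
$$Q^r(t_1,\dots,t_{M-1})\propto\prod_{i=1}^M w_i(t_{i-1},t_i)\exp\Big\{\sum_{t_{i-1}<n\le t_i}g_i(y_n)\Big\}.$$
3. Set $\gamma_{in}=Q^r(t_{i-1}<n\le t_i)$.

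---

The weight of a nonempty segment is a function of its left end times a function of its right end. Each end has $O(Rh_i)$ possible values. Using cumulative sums of $T(y_n)$ and updating messages in place, one iteration takes $O(N+R\sum_ih_i)$ operations and $M$ evaluations of conjugate moments.

Let $s_1<\dots<s_{\hat K}$ be the distinct values of $t_1,\dots,t_{M-1}$ in $(0,N)$, and put $s_k=\infty$ for $k>\hat K$. Write $Q^r_{\mathcal K}$ for the law of $(s_k)_{k\in\mathcal K}$ under $Q^r$.

### 2.3 Theoretical Analysis

**A1**: All $\vartheta_k$ lie in a compact set $\Theta_0\subset\Theta$.

**A2**: $L:=\lambda/C_1\ge\log N$, and $\mathcal E_k\ge C_2\lambda$ for every $k$.

**A3**: Every block has length at least $\lambda$. Every regime has at least one fitting slot and at most $M_0$ admissible slots.

**Theorem 1** (Oracle Location Posterior). *There are positive constants $C_1,C_2,C,c$, depending only on the family, $\Theta_0,\nu_0,m_0,R$ and $M_0$, such that A1–A3 imply the following.*

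*(a) Number of changes:*
$$\mathbb E\sup_{r\ge1}Q^r(\hat K\ne K)\le2e^{-10L}\le 2N^{-10}.$$

*(b) Locations: for every $1\le k\le K$ and $j\ge0$,*
$$\mathbb E\sup_{r\ge1}Q^r(|s_k-\tau_k|\ge j)\le Ce^{-c\kappa_k^2j}+2e^{-10L}.$$

*(c) Oracle approximation: for every nonempty $\mathcal K\subset\{1,\dots,K\}$,*
$$\mathbb E\sup_{r\ge1}H^2\Big(Q^r_{\mathcal K},\bigotimes_{k\in\mathcal K}P_k\Big)\le C\sum_{k\in\mathcal K}\frac1{\Delta_k\kappa_k^2}.$$

The proof is in Appendix B.

**Remark 1** (Initialization). The equal blocks of the source paper satisfy A3, with $M_0=R+1$, if $N/M\ge\lambda$ and each regime contains a block and has length at most $RN/M$. For fixed $M$ one may take $R=M$.

For arbitrary spacings, use all dyadic intervals in $(0,N]$ of length at least $\lambda$, with $R=2$. Deterministic multiscale intervals are also used by Kovács et al. (2023). A longest dyadic interval in $I_k$, of length $h$, leaves fewer than $2h$ points on either side, since three consecutive dyadic intervals contain one of twice the length. It therefore fits $I_k$, and $h>n_k/5$. By (1), admissible slots occupy at most five scales, with at most nine per scale. So A3 holds with $M_0=45$ whenever all $n_k\ge5\lambda$, which follows from A1–A2 if $K\ge1$. One iteration then costs $O(N\log N)$.

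**Remark 2** (Comparison). Every $t_i$, redundant or not, equals $0$, $N$ or some $s_k$. Parts (a) and (b) thus give the merging sought in the source paper. With fixed jumps and regime lengths proportional to $N$, one can take $\lambda$ proportional to $N$, and the remainder $e^{-10L}$ is exponentially small in $N$. With $\lambda=C_1\log N$, the theorem needs only $\Delta_k\kappa_k^2\gtrsim\log N$ and allows $K$ of order $N/\log N$. The scale $\kappa_k^{-2}$ in (b) is the optimal one of Verzelen et al. (2023). Part (c) goes further and identifies the whole distribution at that scale.

## 3 FURTHER ANALYSIS OF THEOREM 1

The proofs for this section are in Appendix C.

### 3.1 Optimality of the Rate

Fix $\vartheta$, a unit vector $u$ and $\bar\kappa>0$ such that $\vartheta+vu\in\Theta_0$ for $0\le v\le2\bar\kappa$. Take $K+1$ regimes of length $\Delta$ and $0<\kappa\le\bar\kappa$. Odd regimes have parameter $\vartheta$. Each even regime $l$ has parameter $\vartheta+(\kappa+\omega_l\Delta^{-1/2})u$, with $\omega_l\in\{0,1\}$. When $\Delta\kappa^2\ge1$, all jumps lie in $[\kappa,2\kappa]$.

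**Theorem 2** (Lower Bound). *There are $c,C>0$, depending only on the family and $\Theta_0$, such that if $\Delta\kappa^2\ge C$, then every nonempty $\mathcal K\subset\{1,\dots,K\}$ and every data-dependent distribution $\hat Q$ satisfy*
$$\max_\omega\mathbb E_\omega H^2\Big(\hat Q,\bigotimes_{k\in\mathcal K}P_k\Big)\ge c\min\Big\{1,\frac{|\mathcal K|}{\Delta\kappa^2}\Big\}.$$

Since $H^2\le2$, Theorem 1(c) matches this bound under A1–A3. For fixed jumps and equal spacing, the joint minimax rate is $\min(1,K^2/N)$. Algorithm 1 recovers the joint oracle posterior when $K=o(\sqrt N)$, and no procedure does so uniformly otherwise. Each marginal is still recovered for $K$ up to order $N/\log N$.

### 3.2 Coverage of Credible Intervals

Let $\mathcal C_k^r=\{t:Q^r(s_k\le t)>\alpha/2,\ Q^r(s_k\ge t)>\alpha/2\}$ be the equal-tailed credible interval.

**Corollary 1.** *Under A1–A3, $\ \mathbb P(\tau_k\in\mathcal C_k^r\text{ for all }r)\ge1-\alpha-C\mathcal E_k^{-1/3}$.*

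In particular, coverage holds under any rule for stopping the iterations.

### 3.3 Failure of Uniform Transition Rows

**Proposition 1.** *Fix $K\ge1$, the regime parameters and $M$, and let $\tau_1/N$ converge to a point of $(0,1)$. Use equal blocks with $B_1,B_2\subset I_1$ and uniform rows $\pi_{i,s,t}=1/(N-s+1)$ for $t\ge s$, $i<M$. Then $Q^1(|t_1-\tau_1|\le\sqrt N)\to0$ in probability.*

In the terminology of the source paper, $t_1$ is a non-junction point, and its Theorem 1 places all the mass of $t_1$ at $\tau_1$. Under ordinary sampling, that first-pass conclusion requires a different prior.

## 4 EXTENSION TO MISSPECIFIED LIKELIHOODS

Write $\mu_k=\mu(\vartheta_k)$ and $\xi_n=T(y_n)-\mu_k$ for $n\in I_k$. The proof of Theorem 1 uses the law of the data only through independence and
$$\mathbb E\xi_n=0,\qquad\log\mathbb E e^{\langle v,\xi_n\rangle}\le C_0|v|^2\quad\text{for }|v|\le c_0.\tag{2}$$
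In the specified model, (2) follows from A1. Theorem 1 therefore holds for any independent data satisfying (2), with $P_k$ computed from the working likelihood and constants depending also on $c_0,C_0$. A Gaussian working likelihood thus covers sub-Gaussian data with piecewise constant mean and covariance. Corollary 1 does require correct specification.

## 5 CONCLUSION

With anchored transitions, every variational iterate of the TV-HMM selects the number of changes and approximates the oracle location posterior at the minimax rate. The dimension is fixed, the constants are not optimized, and we do not analyze learned transition matrices or subsampling. For Gaussian means, Verzelen et al. (2023) detect a change once $\mathcal E_k\gtrsim\log(N/\Delta_k)$. Our signal condition has this order when $\Delta_k\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, but is stronger for longer regimes.

## A PRELIMINARY

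Unnumbered constants $c,C$ may change from line to line. They never depend on $C_1$ or $C_2$, which are chosen last and sufficiently large. By A1, the $\kappa_k$ are bounded above.

### A.1 Conjugate Factors

We use the following standard facts (Brown, 1986). The function $\psi$, set to $+\infty$ off $\Theta$, is convex and lower semicontinuous. On $\Theta$ it is smooth with positive definite Hessian. The map $\mu$ is a diffeomorphism onto the open convex set $\mathcal M$. Consequently
$$\mathrm{KL}(\vartheta\|\theta)=\psi(\theta)-\psi(\vartheta)-\langle\theta-\vartheta,\mu(\vartheta)\rangle$$
is comparable to $|\theta-\vartheta|^2$ on compact subsets of $\Theta$. Fix a compact convex set $\mathcal M_1\subset\mathcal M$ containing $m_0$ and a neighborhood of the convex hull of $\mu(\Theta_0)$.

**Lemma 1.** *Let $\theta\sim\mathrm{DY}(\nu,m)$ with $\nu\ge\nu_0$ and $m\in\mathcal M_1$. Put $\eta=\mathrm E\theta$ and $d(\vartheta)=\mathrm E\,\mathrm{KL}(\vartheta\|\theta)$. For $\vartheta,\vartheta'\in\Theta_0$,*
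$$c|\eta-\vartheta|^2\le d(\vartheta)\le C\big(|m-\mu(\vartheta)|^2+1/\nu\big),\qquad d(\vartheta')\le C\big(d(\vartheta)+|\vartheta-\vartheta'|^2\big).$$

**Proof.** Let $\theta_m=\mu^{-1}(m)$ and $f=\mathrm{KL}(\theta_m\|\cdot)$, so the density is proportional to $e^{-\nu f}$. The function $f$ is convex, vanishes at $\theta_m$, and is at least $c$ on a sphere of fixed small radius around $\theta_m$. It therefore grows at least linearly outside that sphere, uniformly in $m$.

By convexity, $\nu^p\int e^{-\nu f}=\int e^{-\nu f(\theta_m+v/\nu)}dv$ is nondecreasing in $\nu$. Taking the logarithmic derivative gives $\mathrm Ef\le p/\nu$, a known inequality for log-concave densities (cf. Fradelizi, 1997). By Jensen's inequality, $f(\eta)\le p/\nu$.

Linear growth and lower semicontinuity now place $\eta$ in a fixed compact subset of $\Theta$. Hence $|\eta-\theta_m|^2\le C/\nu$. Also $|\theta_m-\vartheta|\le C|m-\mu(\vartheta)|$. Since $\mathrm{KL}(\vartheta\|\cdot)-f$ is affine,
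$$d(\vartheta)=\mathrm{KL}(\vartheta\|\eta)+\{\mathrm Ef-f(\eta)\}.$$
The first term is comparable to $|\vartheta-\eta|^2$. The second lies in $[0,p/\nu]$ and does not depend on $\vartheta$. All three bounds follow. $\square$

Write $\eta_i$ and $d_{ik}=d(\vartheta_k)$ for the quantities attached to the current $Q(\theta_i)$. For every $y$,
$$g_i(y)-\log p_{\vartheta_k}(y)=\langle\eta_i-\vartheta_k,T(y)-\mu_k\rangle-d_{ik}.\tag{3}$$

### A.2 Noise Bounds

Let $S(I)=\sum_{n\in I}\xi_n$. For $-n_k\le j\le n_{k+1}$, let $S_{k,j}$ be this sum over the half-open interval with ends $\tau_k$ and $\tau_k+j$, and write $x=\kappa_k^2|j|$. Choose $c_*>0$ with $\mathrm{KL}(\vartheta\|\vartheta')\ge4c_*|\vartheta-\vartheta'|^2$ on $\Theta_0$. Define
$$U_k=1+\max_j\{\kappa_k|S_{k,j}|-c_*x\},\qquad U_0=U_{K+1}=1.$$
For a small constant $b>0$ and each coordinate $l$, (2) makes $\exp\{b(\pm p\kappa_kS^{(l)}_{k,j}-c_*x)\}$ a supermartingale in $|j|$ on either side of $\tau_k$. The maximal inequality gives
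$$\mathbb P(U_k>1+w)\le4pe^{-bw}.\tag{4}$$

Let $\ell_k(j)=\log\{P_k(\tau_k+j)/P_k(\tau_k)\}$. For $j>0$ it equals $\langle\vartheta_k-\vartheta_{k+1},S_{k,j}\rangle-|j|\,\mathrm{KL}(\vartheta_{k+1}\|\vartheta_k)$. For $j<0$ the two parameters are exchanged. Thus
$$-U_k-Cx\le\ell_k(j)\le U_k-3c_*x.\tag{5}$$

For each regime choose a fitting slot $o_k^1$, with block $B^{(k)}$, and put
$$V_k=U_{k-1}+U_k+|S(I_k)|^2/n_k+|S(B^{(k)})|^2/|B^{(k)}|.$$
By (4) and Bernstein's inequality, each fixed moment of $V_k$ is bounded by a constant. Since $L\ge\log N$, the same inequalities and a union bound give an event $\mathcal G$, of probability at least $1-e^{-10L}$, on which
$$|S(I)|\le C(\sqrt{L|I|}+L)\ \text{ for all intervals }I,\qquad V_k\le CL\ \text{ for all }k.\tag{6}$$

On $\mathcal G$, for large $C_1$, the average of $T(y_n)$ over any interval of length at least $\lambda/2$ lies in $\mathcal M_1$. By (1) and A3, every $m_i$ computed by Algorithm 1 is a convex combination of $m_0$ and such averages. So Lemma 1 applies to all slots at all iterations. In particular, $d_{ik}\le C$.

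## B PROOF OF THEOREM 1

Sections B.1–B.3 are deterministic arguments on $\mathcal G$. We write $Q$ for the current $Q^r$. Define
$$\beta_{ik}=\phi_i^-(\tau_{k-1})+\phi_i^+(\tau_k),\qquad z_{ik}=n_kd_{ik}+\beta_{ik},$$
$$\mathcal N_k=\{i:z_{ik}\le\lambda/64\},\qquad\rho_k=\Delta_k/(200R).$$
Only $d_{ik}$, and through it $z_{ik}$ and $\mathcal N_k$, depends on the iteration. By A3, $|\mathcal N_k|\le M_0$.

Let $\Omega$ be the set of configurations with $\hat K=K$, with $|s_k-\tau_k|\le\rho_k$ for all $k$, and with the $k$-th segment labelled by some $i_k\in\mathcal N_k$. Every such choice is admissible. Indeed, the distances entering $\varphi$ are at most $1/8$ at the true ends, and by (1) they move by at most $1/50$. So $\Omega$ is a product set in labels and locations.

### B.1 Removal of Redundant Regimes

We show that one accurate slot per regime suffices, whatever the other slots contain. The proof repairs a configuration locally, in the manner of Peierls (1936), so errors do not accumulate over the $K$ regimes.

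**Lemma 2.** *Fix $C_3$. Suppose each regime $k$ has a slot $o_k$ with $z_{o_k,k}\le C_3L$. If $C_1,C_2$ are large enough in terms of $C_3$, then $Q(\Omega^c)\le e^{-10L}$.*

**Proof.** In this proof constants may depend on $C_3$. Take $C_1\ge64C_3$, so that $o_k\in\mathcal N_k$.

*Step 1: weights.* A *run* is a sequence of consecutive labelled segments. Its *misfit* $X$ is the sum, over its segments $(s,t]$ with label $i$, of
$$\phi_i^-(s)+\phi_i^+(t)+\sum_k|(s,t]\cap I_k|\,d_{ik}.$$
Let $W$ be its weight in Step 2 of Algorithm 1, divided by $\prod p_{\vartheta_k}(y_n)$ over the observations it covers, each taken with its own regime. For an interval $I\subset I_k$, Lemma 1 and (6) give
$$|\langle\eta_i-\vartheta_k,S(I)\rangle|\le|I|d_{ik}/2+CL.$$
A run of $J$ segments that meets at most $q+2$ regimes, $q\ge1$, has at most $J+q+1$ nonempty pieces $(s,t]\cap I_k$. By (3),
$$-\tfrac32X-CL(J+q)\le\log W+J\lambda\le-\tfrac12X+CL(J+q).\tag{7}$$

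*Step 2: cutting.* Given a configuration, let $\delta_k$ be the distance from $\tau_k$ to the nearest segment end. Call $k$ *pinned* if $\delta_k\kappa_k^2\le AL$, where $A\ge1$ is chosen below. The indices $0$ and $K+1$ are always pinned. If $C_1\ge A$ and $C_2\ge200R$, a pinned change has $\delta_k\le\rho_k$.

Cut the configuration at the end nearest to each pinned change, breaking ties to the left. Consider the run between consecutive pinned indices $k'<k''$. Let it have $J$ segments, misfit $X$ and weight $W$, and put $q=k''-k'$.

*Step 3: repair.* Keep the two outer ends. Replace the run by $q$ segments with inner ends $\tau_{k'+1},\dots,\tau_{k''-1}$ and labels $o_{k'+1},\dots,o_{k''}$. These labels are admissible.

With undisplaced outer ends, the new misfit would be at most $qC_3L$. An outer end is displaced by $\delta\le AL/\kappa^2$, where $\kappa$ and $\Delta$ refer to that change. By the last bound of Lemma 1, observations taken from the neighboring regime add at most $C(L+\delta\kappa^2)\le CAL$. The barrier at that end is at most twice its undisplaced value plus
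$$2\lambda(\delta/h_{o_k})^2\le C\lambda\delta/\Delta\le CAL.$$
By (7), the new weight satisfies $\log W'\ge-q\lambda-CL(q+A)$. Hence
$$\log(W/W')\le-(J-q)\lambda-X/2+CL(J+q+A).\tag{8}$$

*Step 4: the cost of unpinned changes.* For $k'<k<k''$, put $\delta_k'=\min(\delta_k,\lfloor\Delta_k/2\rfloor)$. The intervals $(\tau_k-\delta'_k,\tau_k+\delta'_k]$ are disjoint, and each lies in one segment of the run. Lemma 1 gives $d_{ik}+d_{i,k+1}\ge c\kappa_k^2$ for every slot. Therefore $X\ge c\sum_{k'<k<k''}\delta_k'\kappa_k^2$.

Let $u$ count these indices with $\delta_k>\rho_k$. Every term $\delta_k'\kappa_k^2$ is at least $AL$, and $u$ of them are at least $C_2\lambda/(200R)$. For large $C_2$,
$$X\ge cAL(q-1),\qquad X\ge4u\lambda.$$
Each of the other $q-1-u$ indices has its own inner end of the run within distance $\rho_k$. So $v:=J-q+u\ge0$, and $J\le q+v$. Substituting in (8),
$$\log(W/W')+3JL\le-v\lambda-X/4+CL(v+q-1+A)\le-v\lambda/2-X/8+CAL.$$
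For the last inequality, first choose $A$ so that $CL(q-1)\le X/8$, then choose $C_1$ large.

Call the run *defective* if $v\ge1$ or $X\ge\lambda/250$. For large $C_1$, a defective run has $W/W'\le N^{-3J}e^{-20L}$.

*Step 5: counting.* There are at most $N(2N^2)^J$ runs of $J$ segments. Among configurations whose first defective run is a given one, the repair is injective. Since $N\ge\lambda\ge4$,
$$Q(\text{some run is defective})\le\sum_{J\ge1}N(2/N)^Je^{-20L}\le e^{-10L}.$$

If no run is defective, every run has $u=v=0$. Then $\hat K=K$ and $|s_k-\tau_k|\le\rho_k$. The $k$-th segment covers at least half of $I_k$, so $h_{i_k}\ge n_k/(8R)$. Moving its ends to the true ones changes each distance in $\varphi$ by at most $1/25$. These distances remain below $250^{-1/2}+1/25<1/4$. With $X$ the misfit of the run containing this segment,
$$z_{i_k,k}\le2X+4\lambda/625\le\lambda/64.$$
The configuration lies in $\Omega$. $\square$

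### B.2 Conditional Law of One Location

Write $Q_\Omega=Q(\cdot\mid\Omega)$ and $s_k=\tau_k+j_k$. By (3), the log weight of a configuration in $\Omega$ is, up to a constant,
$$\sum_{k=1}^{K+1}F_k(i_k)+\sum_{k=1}^K\{\ell_k(j_k)+D_k(j_k)\},\qquad F_k(i)=\langle\eta_i-\vartheta_k,S(I_k)\rangle-z_{ik}.\tag{9}$$
Here, with $i=i_k$, $i'=i_{k+1}$, and the sum taken over the interval defining $S_{k,j}$,
$$\begin{aligned}D_k(j)={}&\operatorname{sgn}(j)\sum_n\big[(g_i-\log p_{\vartheta_k})-(g_{i'}-\log p_{\vartheta_{k+1}})\big](y_n)\\&-(\phi_i^++\phi_{i'}^-)(\tau_k+j)+(\phi_i^++\phi_{i'}^-)(\tau_k).\end{aligned}$$
For $v\in[0,1]$, define the probability distribution
$$G_v(j)=Z_v^{-1}\exp\{\ell_k(j)+vD_k(j)\},\qquad|j|\le\rho_k.$$
Given the labels, the $j_k$ are independent under $Q_\Omega$, each with its law $G_1$. We also regard $P_k$ as a law of $j$.

**Lemma 3.** *Let $i\in\mathcal N_k$, $i'\in\mathcal N_{k+1}$ and $z=z_{ik}+z_{i',k+1}$. For all $v\in[0,1]$ and $w\ge0$,*
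$$ce^{-2U_k}\le\kappa_k^2Z_v\le Ce^{2U_k},\qquad G_v(x\ge w)\le Ce^{4U_k-2c_*w}.\tag{10}$$
*Moreover,*
$$H^2(G_1,P_k)\le CU_k^4(1+z)/\mathcal E_k.\tag{11}$$

**Proof.** Drop the subscript $k$ where possible, and put $\epsilon^2=z/\mathcal E\le1/C_2$. Both $d_{ik}$ and $d_{i',k+1}$ are at most $\epsilon^2\kappa^2$. By Lemma 1, $|\eta_i-\vartheta_k|$ and $|\eta_{i'}-\vartheta_{k+1}|$ are at most $C\epsilon\kappa$. By (3), the first line of $D(j)$ has absolute value at most
$$C\epsilon\kappa(|S_{k,j}|+\kappa|j|)+2\epsilon^2x\le C\epsilon(U+x).$$
Each barrier changes by at most $2\sqrt{\lambda z}\,|j|/h+\lambda j^2/h^2$, where $h$ is the length of its block. By (1), $|j|/h\le4Rx/\mathcal E$. Since $\lambda\le\mathcal E$,
$$|D(j)|\le C\epsilon(U+x)+C\lambda x^2/\mathcal E^2.\tag{12}$$

As $x\le\mathcal E$, this is at most $U+c_*x$ for large $C_2$. With (5),
$$-2U-Cx\le\ell(j)+vD(j)\le2U-2c_*x.$$
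The window $|j|\le\rho$ contains all integers with $x\le1$, and there are at least $\kappa^{-2}$ of them. This proves the lower bound on $Z_v$. Summing a geometric series proves the rest of (10). The same argument gives the tail bound in (10) for $P_k$. Integrating the tails, the $l$-th moment of $x$ is at most $CU^l$ for $l\le4$, under $P_k$ and under every $G_v$.

Since $\partial_v\sqrt{G_v}=\frac12(D-\mathrm E_{G_v}D)\sqrt{G_v}$, (12) gives
$$H^2(G_0,G_1)\le\tfrac14\max_v\mathrm E_{G_v}D^2\le C\big(zU^2/\mathcal E+U^4/\mathcal E^2\big).$$
Finally, $G_0$ is $P_k$ conditioned on the window. By Markov's inequality,
$$H^2(G_0,P_k)\le2P_k(|j|>\rho)\le CU/\mathcal E.$$
The triangle inequality yields (11). $\square$

### B.3 Induction over the Iterations

The slot that carries a regime may change from one iteration to the next. We show that an accurate one always exists.

**Lemma 4.** *At every iteration, $Q(\Omega^c)\le e^{-10L}$, and $\mathrm E_{Q_\Omega}z_{i_k,k}\le CV_k$ for all $k$.*

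**Proof.** We construct slots $o_k^r$, admissible for $I_k$, such that at iteration $r$
$$n_kd_{o_k^r,k}\le C_4V_k,\qquad\beta_{o_k^r,k}\le M_0C_5V_k.\tag{13}$$
By (6), this gives the hypothesis of Lemma 2 with $C_3$ determined by $C_4$ and $C_5$. Below, $C_4$ is obtained independently of the constants in the induction hypothesis, and $C_5$ is then determined by $C_4$. The choice of constants is therefore not circular.

*First iteration.* The fitting slot $i=o_k^1$ has $\beta_{ik}=0$ and $\nu_i\ge n_k/(4R)$. Also $\nu_i(m_i-\mu_k)=\nu_0(m_0-\mu_k)+S(B^{(k)})$. Lemma 1 gives (13).

*Law of the labels.* Assume (13) through iteration $r$. Lemma 2 gives $Q(\Omega^c)\le e^{-10L}$. Lemma 1 gives
$$|\langle\eta_i-\vartheta_k,S(I_k)\rangle|\le n_kd_{ik}/2+CV_k.$$
Sum the weights in (9) over the locations, and compare the labels $i$ and $o_k^r$ for regime $k$ with all other labels fixed. At most two normalizers $Z_1$ change. By (10), their product changes by a factor at most $e^{CV_k}$. Thus
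$$Q_\Omega(i_k=i)\le\exp\{(C+\tfrac32C_4)V_k+\beta_{o_k^r,k}-\beta_{ik}-n_kd_{ik}/2\}.\tag{14}$$
By (13), the right side is at most $\exp(C'V_k-z_{ik}/2)$ for a constant $C'$. There are at most $M_0$ labels, so
$$\mathrm E_{Q_\Omega}z_{i_k,k}\le4C'V_k+M_0\sup_{z\ge0}ze^{-z/4}\le CV_k.$$

*The next barrier.* Let $o_k^{r+1}$ be a most probable value of $i_k$ under $Q_\Omega$. Its probability is at least $1/M_0$, so (14) gives
$$\beta_{o_k^{r+1},k}\le\beta_{o_k^r,k}+C_5V_k.$$
The numbers $\beta_{ik}$ do not depend on the iteration, and at most $M_0$ of them are finite. The running maximum of $\beta_{o_k^1,k},\dots,\beta_{o_k^{r+1},k}$ starts at zero. It increases at most $M_0$ times, each time by at most $C_5V_k$. This proves the second part of (13) for $r+1$.

*The next parameter.* Put $i=o_k^{r+1}$. Since $Q(\Omega,\,i_k=i)\ge1/(2M_0)$, the updated $\nu_i$ is at least $n_k/(4M_0)$. The updated mean satisfies
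$$\nu_i(m_i-\mu_k)=\nu_0(m_0-\mu_k)+\mathrm E_Q\sum_{t_{i-1}<n\le t_i}(T(y_n)-\mu_k).$$
The sum has norm at most $CN$, so $\Omega^c$ contributes at most $CNe^{-10L}\le C$.

On $\Omega$, slot $i$ is empty unless $i_k=i$, because its midpoint lies inside $I_k$. When $i_k=i$, the sum is $S(I_k)$ plus a correction at each adjacent change $l\in\{k-1,k\}\cap[1,K]$. This correction has norm at most
$$|S_{l,j_l}|+C\kappa_l|j_l|\le C(U_l+\kappa_l^2|j_l|)/\kappa_l.$$
By (10), its mean given the labels is at most $CU_l/\kappa_l$. Lemma 1 now shows that the updated slot satisfies
$$n_kd_{ik}\le C\Big(1+\frac{|S(I_k)|^2}{n_k}+\sum_l\frac{U_l^2}{n_k\kappa_l^2}\Big)\le C_4V_k,$$
because $n_k\kappa_l^2\ge\mathcal E_l\ge U_l$ by A2 and (6). This completes the induction. $\square$

### B.4 Completion of the Proof

Part (a) follows from Lemma 4 and $\mathbb P(\mathcal G^c)\le e^{-10L}$.

For (b), put $w=\kappa_k^2j$. On $\mathcal G$, Lemmas 3 and 4 bound the supremum over $r$ by $e^{-10L}+\min(1,Ce^{4U_k-2c_*w})$. By (4), the expectation of the minimum is at most
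$$\mathbb P(U_k>c_*w/4)+Ce^{-c_*w}\le Ce^{-cw}.$$

For (c), the law of $(s_k)_{k\in\mathcal K}$ under $Q_\Omega$ is a mixture, over labels, of products of the laws $G_1$. Squared Hellinger distance is convex in each argument and subadditive over products. Also $H^2(Q,Q_\Omega)\le2Q(\Omega^c)$. By (11) and Lemma 4, on $\mathcal G$,
$$\sup_rH^2\Big(Q^r_{\mathcal K},\bigotimes_{k\in\mathcal K}P_k\Big)\le4e^{-10L}+C\sum_{k\in\mathcal K}\frac{U_k^4(V_k+V_{k+1})}{\mathcal E_k}.$$
The numerators have bounded expectations. Off $\mathcal G$, use $H^2\le2$. The terms $e^{-10L}\le N^{-10}$ are absorbed because $\mathcal E_k\le CN$. $\square$

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 2

We use a hypercube argument in the spirit of Assouad (1983). Put $\mathcal E=\Delta\kappa^2$.

*Separation at one change.* Each change $k$ borders exactly one even regime. By reflection, suppose it lies to the right. Let $\vartheta^0,\vartheta^1$ be its two possible parameters, and let $P_k^0,P_k^1$ be the resulting oracles on the same data. For $0\le j<\Delta$,
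$$f(j):=\log\frac{P_k^1(\tau_k-j)}{P_k^0(\tau_k-j)}=f(0)+\frac{\langle u,S_{k,-j}\rangle}{\sqrt\Delta}-j\{\mathrm{KL}(\vartheta\|\vartheta^1)-\mathrm{KL}(\vartheta\|\vartheta^0)\}.$$
The derivative of $v\mapsto\mathrm{KL}(\vartheta\|\vartheta+vu)$ is at least $c'v$ for a constant $c'>0$. So the term in braces is at least $c'\kappa/\sqrt\Delta$.

Let $J=\lceil A/\kappa^2\rceil$ for a constant $A\ge1$ chosen below, and take $\mathcal E$ large enough that $2J<\Delta$. By Kolmogorov's inequality and (4), under every $\omega$, with probability at least $1-C/A$,
$$\max_{j\le2J}|\langle u,S_{k,-j}\rangle|\le c'\kappa J/4\quad\text{and}\quad U_k\le A.$$
On this event, $f(j)-f(j+J)\ge c'/(2\sqrt{\mathcal E})$ for $0\le j<J$. So $|f|\ge c'/(4\sqrt{\mathcal E})$ at $J$ or more points of $[0,2J)$. By (5), the oracle with the true parameter gives each corresponding location mass at least a constant multiple of $\kappa^2$, the constant depending on $A$. Since $(1-e^{\pm f/2})^2\ge c\min(f^2,1)$, there is $c_A>0$ with
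$$H^2(P_k^0,P_k^1)\ge c_A/\mathcal E.\tag{15}$$

*Combining the changes.* Draw $\omega$ uniformly, then the data, and then a conditionally independent $\omega'$ from the posterior of $\omega$. Only regime $l$ carries information about $\omega_l$, and its two possible joint laws have KL divergence at most $C$. Any test between two laws has errors summing to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathbb P(\omega_l'\ne\omega_l)\ge c''$ for a constant $c''>0$. Choose $A$ with $C/A\le c''/2$.

Let $\Gamma$ count the $k\in\mathcal K$ for which (15) holds and $\omega,\omega'$ differ on the adjacent even regime. Then $\mathbb E\Gamma\ge c''|\mathcal K|/2$. Write $P^\omega$ for the product oracle over $\mathcal K$ computed with $\omega$. Hellinger affinities multiply, so by concavity
$$H^2(P^\omega,P^{\omega'})\ge2\big(1-e^{-c_A\Gamma/(2\mathcal E)}\big)\ge\frac{2\Gamma}{|\mathcal K|}\big(1-e^{-c_A|\mathcal K|/(2\mathcal E)}\big).$$
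The expectation is at least $c\min(1,|\mathcal K|/\mathcal E)$. The pairs $(\omega,y)$ and $(\omega',y)$ have the same law. The triangle inequality therefore gives $\mathbb EH^2(P^\omega,P^{\omega'})\le4\,\mathbb EH^2(\hat Q,P^\omega)$, which proves the theorem. $\square$

### C.2 Proof of Corollary 1

Extend regime $k$ to $-\infty$ and regime $k+1$ to $+\infty$ with independent observations. Let $P^\infty$ be the flat-prior oracle on $\mathbb Z$ for this sequence. Bounds (4) and (5) hold with $j$ ranging over $\mathbb Z$. As in Lemma 3, they give $\mathbb EH^2(P_k,P^\infty)\le C/\mathcal E_k$.

We use the invariance argument of Pitman (1939). Put $\tau=\tau_k$, and let $\mathbb E_t$ refer to a change at $t$. For a random set $\mathcal S\subset\mathbb Z$ that shifts with the data, a change of measure followed by a shift gives
$$\mathbb E_\tau[\mathbf 1\{\tau\in\mathcal S\}P^\infty(\tau+j)]=\mathbb E_{\tau+j}[\mathbf 1\{\tau\in\mathcal S\}P^\infty(\tau)]=\mathbb E_\tau[\mathbf 1\{\tau-j\in\mathcal S\}P^\infty(\tau-j)].$$
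Summing over $j$ shows that $\mathbb P(\tau\in\mathcal S)=\mathbb EP^\infty(\mathcal S)$. Taking $\mathcal S=\{t:P^\infty((-\infty,t])\le a\}$ gives $\mathbb P\{P^\infty((-\infty,\tau])\le a\}\le a$. The upper tail is treated in the same way.

Let $\delta=\mathcal E_k^{-1/3}$. By Theorem 1(c) and Markov's inequality, $\sup_rH(Q^r_{\{k\}},P^\infty)\le\delta$ with probability at least $1-C\delta$. On this event, $\tau\notin\mathcal C_k^r$ for some $r$ forces one of the two oracle tails at $\tau$ to be at most $\alpha/2+\delta$. This has probability at most $\alpha+2\delta$. $\square$

### C.3 Proof of Proposition 1

Given the other locations, the law of $t_1$ on $\{0,\dots,t_2\}$ is proportional to
$$(N-t+1)^{-1}\exp\Big\{\sum_{n\le t}(g_1-g_2)(y_n)\Big\}.$$
For $i=1,2$, Lemma 1 gives $d_{i1}=O_P(1/N)$ and $|\eta_i-\vartheta_1|=O_P(N^{-1/2})$. By Kolmogorov's inequality, the partial sums of $T(y_n)-\mu_1$ are uniformly $O_P(\sqrt N)$ for $t\le\tau_1+\sqrt N$. By (3), the displayed weights agree over this range up to a factor $O_P(1)$, which does not depend on the other locations.

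If $t_2<\tau_1-\sqrt N$, the conditional probability of $|t_1-\tau_1|\le\sqrt N$ is zero. Otherwise at least $\tau_1-\sqrt N$ values in this range are available, and the conditional probability is $O_P(N^{-1/2})$. Averaging over the other locations completes the proof. $\square$
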